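\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\A}{\mathsf{A}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\Ls}{\mathsf{L}}
\newcommand{\q}{\mathsf{q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cc}[1]{\mathcal{#1}}
\newcommand{\bb}[1]{\mathbf{#1}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\im}{im}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\allowdisplaybreaks

\title{Exact Optimality of the Maddah-Ali--Niesen Tradeoff among Linear Schemes for Large Libraries, with or without Offline Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

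\begin{abstract}
The coded caching scheme of Maddah-Ali and Niesen (MAN) is optimal under uncoded placement when there are at least as many files as users. Whether coded placement can beat it for a large library has been open for six or more users. The hotplug model, in which only $\A$ of the $\K$ users are active, inherits this question, as does its demand-private version.
This paper answers the question for schemes whose placement and delivery are both linear, over any finite field and with any subpacketization. With $\N\geq\max\{\binom{\A+1}{2},\binom{\A+1}{3}\}$ files, the optimal linear tradeoff is exactly the MAN tradeoff for $\A$ users, at every memory size and for every $\K\geq\A$. For smaller libraries the same holds at every memory size $\M\geq\sqrt{\A\N}$.
Two further results are proved for linear schemes. If $\N t(t+1)>\A^3-\A$, a scheme that attains the $t$-th interior MAN corner point has subpacketization divisible by $\binom{\A}{t}$. For demand-private scalar linear function retrieval with $\A\geq2$ and $\M\geq1$, the ``foresight'' tradeoff of Ma and Tuninetti is achievable with offline users, and no scheme of subpacketization at most $\sqrt{\N/(13\A^3)}$ improves on it.
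\end{abstract}

\section{Introduction}
\label{sec:intro}
Coded caching was introduced by Maddah-Ali and Niesen (MAN)~\cite{man}. A server with $\N$ files fills the users' caches, each of size $\M$ files, in a {\it placement phase}. It then serves their demands with a single broadcast in a {\it delivery phase}. The MAN scheme stores uncoded pieces of the files, and among such schemes it is optimal when there are no fewer files than users~\cite{wtp,yma}. Its load remains achievable under Scalar Linear Function Retrieval (SLFR), where users request linear combinations of the files~\cite{slfr}.

Coded placement is known to help when the library is small~\cite{cfl,tc}. For a large library the picture is incomplete. Yu {\it et al.}~\cite{factor2} showed that the MAN load is then within a factor of two of the optimum, and that it is optimal in the limit of many files for up to five users. For six or more users, a range of memory sizes was left open, and this range approaches $(0,\N/2)$ as the number of users grows. To the best of our knowledge the range has remained open even for linear codes. Converse bounds that exploit linearity are known for three users and three files~\cite{tian,caoxu,ft}.

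In the {\it hotplug} model of Ma and Tuninetti~\cite{hot22}, only $\A$ of the $\K$ users are active, and the server does not know which ones when it fills the caches. Uncoded placement is strictly suboptimal here~\cite{rwp}, so a converse must handle coded caches to be of use. In~\cite{source} the model was combined with SLFR and with {\it demand privacy} against colluding users, by means of the privacy keys of~\cite{pk}. The benchmark in~\cite{source} is the {\it foresight} tradeoff, which privacy keys would achieve if the active users were known in advance. It was attained for small and for large caches, and the mid-memory regime was left open; see also~\cite{journal}. Without privacy, Tuninetti recently embedded the $\A$-user MAN scheme in the hotplug model at every corner point~\cite{rm}. What is missing, with or without privacy, is a matching converse.

{\bf This paper determines the exact memory-load tradeoff of linear coded caching for any number of users and a large, finite library, with or without offline users.}
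The same converse determines the smallest subpacketization of an optimal linear scheme at the corner points. It also shows that the foresight tradeoff is optimal among private linear SLFR schemes whose subpacketization is small compared to $\sqrt{\N}$. Throughout, {\it linear} means that both the caches and the broadcast are linear in the files. Nonlinear schemes are not covered.

The converse under uncoded placement~\cite{wtp,yma} counts, for each symbol, the users that store it. Coded caches have no such count, and we supply a substitute. As in a Reed--Solomon code, we give each user an evaluation point. We then consider polynomials whose coefficients are libraries and whose value at each user's point is invisible to that user's cache. The degrees in a minimal basis of these polynomials are integers, and they behave like the missing counts. Minimal bases are classical~\cite{forney}. Our count of the zeros of a minor is in the spirit of the analysis of subspace designs in~\cite{gk}, and our averaging over demands follows~\cite{wtp,yma}.

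Section~\ref{sec:form} defines the model and recalls known results. Section~\ref{sec:main} states the theorems. Section~\ref{sec:proof} proves the main converse, Section~\ref{sec:ex} gives an example, and Section~\ref{sec:conc} concludes. The remaining proofs are in the Appendix.

\section{Problem Formulation and Known Results}
\label{sec:form}

\subsection{Notation Convention}
Sans-serif letters are system parameters, calligraphic letters are sets or vector spaces, and bold letters are vectors or matrices. We write $[a:b]=\{a,\ldots,b\}$ and $[b]=[1:b]$. The family of $t$-subsets of $\cc G$ is $\Omega^t_{\cc G}$, and $\bb e_n$ is the $n$-th standard basis vector. For a vector space $\cc V$, the polynomials in $z$ with coefficients in $\cc V$ form the module $\cc V[z]$.

\subsection{Problem Formulation}
A $(\K,\A,\N)$ hotplug system has $\K$ users and $\N$ independent files, uniformly distributed over $\FF_\q$. After the placement, a set $\cc I\in\Omega^{\A}_{[\K]}$ of users becomes active. (The parameter $\A$ is called $\K'$ in~\cite{source}.) The classic model is the case $\K=\A$.

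A {\it linear scheme} with {\it subpacketization} $\Ls$ splits each file into $\Ls$ subfiles and applies the same coefficients at every symbol position of the subfiles. It is therefore enough to describe one position. The library is then a vector
\[
\bb f=(\bb f_1,\ldots,\bb f_\N)\in\cc F:=\cc F_1\oplus\cdots\oplus\cc F_\N,\qquad \cc F_n=\FF_\q^{\Ls}.
\]
Under SLFR, user $k\in\cc I$ has a demand $\bb d_k\in\FF_\q^{\N}$ and wants $\pi_{\bb d_k}\bb f:=\sum_n d_{k,n}\bb f_n$. Under single file retrieval it has a demand $d_k\in[\N]$ and wants $\pi_{d_k}\bb f:=\bb f_{d_k}$.

User $k$ shares with the server a finite random variable $\tau_k$. These variables are independent of each other, of the files, and of the demands. The cache and the broadcast are
\[
Z_k=(\tau_k,\bb Z_k\bb f),\qquad X=(\theta,\bb X\bb f).
\]
The matrix $\bb Z_k$ is determined by $\tau_k$. The header $\theta$ is a function of $(\cc I,\bb d_{\cc I},\tau_{[\K]})$, and it determines the matrix $\bb X$. The scheme has {\it memory size} $\M$ and {\it load} $\R$ if, for every realization,
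\[
\operatorname{rank}\bb Z_k\leq\M\Ls,\qquad \operatorname{rank}\bb X\leq\R\Ls .
\]
As in~\cite{pk,source}, $\tau_k$ and $\theta$ are not charged, because their size does not grow with the length of the subfiles. Decoders are arbitrary but must make no error, which amounts to
\begin{equation}
\ker\bb X\cap\ker\bb Z_k\subseteq\ker\pi_{\bb d_k},\qquad\forall k\in\cc I.
\label{eq:dec}
\end{equation}

An SLFR scheme is {\it private} if, for independent and uniform demands, every $\cc I$, and every nonempty $\cc B\subseteq\cc I$,
\begin{equation}
I(\bb d_{\cc I\setminus\cc B};X,\bb d_{\cc B},Z_{\cc B}\mid\bb f)=0 .
\label{eq:priv}
\end{equation}
The converse for private schemes uses only one consequence of~\eqref{eq:priv}: when $\A\geq2$, the matrix $\bb X$ is independent of each $\bb d_k$.\footnote{For subfiles of at least $\N\Ls$ symbols this holds even if the header does not reveal $\bb X$. Indeed, \eqref{eq:priv} conditions on the library, and for one such library the payload is the matrix $\bb X$ itself.}

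Let $\R^\star_{\rm lin}(\M)$ be the infimum of the load over all $\q$, all $\Ls$, and all linear schemes with memory size $\M$. Our results are the same whether it is defined for single file retrieval or for SLFR. Let $\R^\star_{\rm p,lin}(\M)$ be the corresponding infimum for private SLFR schemes.

We write $\cc Z_k$ for the row space of $\bb Z_k$, and $\cc F_n^*$ for the linear forms that involve only file $n$. A placement {\it does not code across files} if $\cc Z_k=\bigoplus_n(\cc Z_k\cap\cc F_n^*)$ for all $k$. Such a placement may still code arbitrarily within each file.

\subsection{Known Results for the Classic Model}
Let $\rho$ be the piecewise linear function with corner points
\[
\rho\Big(\frac t\A\Big)=\frac{\A-t}{t+1},\qquad t\in[0:\A],
\]
and with $\rho(\mu)=0$ for $\mu\geq1$. On $[0,1]$ it is convex and strictly decreasing, and it equals $\max_{g\in[\A]}\lambda_g$, where
\[
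\lambda_g(\mu):=\frac{2\A-g+1}{g+1}-s_g\,\mu,\qquad s_g:=\frac{\A(\A+1)}{g(g+1)}\geq1 .
\]
The line $\lambda_g$ joins the corner points $t=g-1$ and $t=g$.

Let $\N\geq\A=\K$. The MAN scheme achieves the load $\rho(\M/\N)$. For $\N\geq2$, the privacy keys scheme~\cite{pk} achieves
\begin{equation}
\R^{\rm(FS)}(\M):=\rho\Big(\frac{\M-1}{\N-1}\Big),\qquad \M\in[1,\N],
\label{eq:FS}
\end{equation}
which is the foresight tradeoff of~\cite{source}.

For arbitrary schemes, \cite[Theorem~2 and Eq.~(23)]{factor2} gives
\begin{equation}
\R\geq\lambda_1(\M/\N)\qquad\text{if }\N\geq\tbinom{\A+1}{2}.
\label{eq:first}
\end{equation}
By~\cite[Lemma~4]{factor2}, the load $\rho(\M/\N)$ is optimal as $\N\to\infty$, except possibly when
\begin{equation}
1<\A\M/\N<\lceil(\A-3)/2\rceil .
\label{eq:open}
\end{equation}

\section{Main Results}
\label{sec:main}

\begin{thm}[Converse for linear schemes]
\label{thm:conv}
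Let $\N\geq\A$. Every linear scheme for the $(\K,\A,\N)$ hotplug model, over any finite field and with any subpacketization, satisfies
\begin{align}
\R&\geq\rho\Big(\frac{\M}{\N-\A+1}\Big),\label{eq:allN}\\
\R&\geq\lambda_g\Big(\frac\M\N\Big)\quad\text{if } g\in[\A],\ \N\geq\frac{\A^3-\A}{g(g+1)}.\label{eq:lines}
\end{align}
If the placement does not code across files, then $\R\geq\rho(\M/\N)$ for every $\N\geq\A$.
\end{thm}

\begin{thm}[Hotplug scheme]
\label{thm:ach}
Let $\q\geq\K-1$ and $t\in[0:\A]$. In the $(\K,\A,\N)$ hotplug model with SLFR, the load $(\A-t)/(t+1)$ is achievable by a linear scheme with subpacketization $\binom\A t$. The memory size is $\N t/\A$ without privacy and $1+(\N-1)t/\A$ with privacy.
\end{thm}

\begin{rem}
The non-private memory-load points of Theorem~\ref{thm:ach} are due to Tuninetti~\cite{rm}, who used Reed--Muller codes. Appendix~\ref{app:ach} gives a short construction that includes the privacy keys of~\cite{pk} and makes the subpacketization explicit. It uses exterior powers, a device familiar from determinant codes~\cite{det}. By memory sharing, the whole of~\eqref{eq:FS} is achievable with offline users.
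\end{rem}

\begin{thm}[Exact linear tradeoff]
\label{thm:exact}
For every $\K\geq\A$ and $\M\in[0,\N]$,
\[
\R^\star_{\rm lin}(\M)=\rho(\M/\N)
\]
provided that $\M\geq\sqrt{\A\N}$ or
\begin{equation}
\N\geq\max\Big\{\tbinom{\A+1}{2},\tbinom{\A+1}{3}\Big\}.
\label{eq:large}
\end{equation}
\end{thm}

\begin{IEEEproof}
Achievability follows from Theorem~\ref{thm:ach} by memory sharing. Under~\eqref{eq:large}, the bound~\eqref{eq:lines} applies to every $g\geq2$, and~\eqref{eq:first} covers $g=1$. If $\M\geq\sqrt{\A\N}$, then $\N\geq\A$. The choice $g=\lceil\A\M/\N\rceil$ gives $\lambda_g(\M/\N)=\rho(\M/\N)$ and $\N g(g+1)\geq\A^2\M^2/\N\geq\A^3$, so~\eqref{eq:lines} applies.
\end{IEEEproof}

\begin{rem}
With $\K=\A$, Theorem~\ref{thm:exact} closes the range~\eqref{eq:open} for linear codes in the classic model. The equality is exact at finite $\N$, and it holds between the corner points as well as at them. For a fixed ratio $\mu=\M/\N>0$, a library of $\A/\mu^2$ files suffices. In these regimes offline users cost nothing.
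\end{rem}

\begin{thm}[Demand privacy]
\label{thm:priv}
Consider private SLFR with $\K\geq\A\geq2$ and $\M\in[1,\N]$.
\begin{enumerate}
\item Under~\eqref{eq:large}, $\rho(\M/\N)\leq\R^\star_{\rm p,lin}(\M)\leq\R^{\rm(FS)}(\M)$.
\item Every private linear scheme whose subpacketization satisfies $\N\geq13\A^3\Ls^2$ has $\R\geq\R^{\rm(FS)}(\M)$.
\end{enumerate}
\end{thm}

\begin{rem}
Part~1 follows from Theorems~\ref{thm:ach} and~\ref{thm:exact}. It says that privacy and offline users together cost a linear scheme at most one file of memory. Part~2 says that the memory taken by the privacy keys is necessary when the subpacketization is small. Some restriction on $\Ls$ is needed in Part~2. The virtual users scheme~\cite[Theorem~1]{source}, whose subpacketization grows with $\N$, attains $1-\M/\N<\R^{\rm(FS)}(\M)$ for $\M<\N$ close enough to $\N$.
\end{rem}

\begin{thm}[Subpacketization]
\label{thm:sub}
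Let $t\in[\A-1]$, and consider a linear scheme with load $(\A-t)/(t+1)$. Its subpacketization $\Ls$ is a multiple of $\binom\A t$ in each of the following cases.
\begin{enumerate}
\item $\M=\N t/\A$ and $\N t(t+1)>\A^3-\A$.
\item The scheme is a private SLFR scheme, $\M=1+(\N-1)t/\A$, and $\N\geq13\A^3\Ls^2$.
\end{enumerate}
\end{thm}

\begin{rem}
The minimality of $\binom\A t$ was known for placement delivery arrays~\cite{pda}, whose placement is uncoded. Theorem~\ref{thm:sub} shows that, for a large library, linear coding in the caches cannot reduce it without a loss in load. In the private case, take $\N\geq13\A^3\binom\A t^2$. Then no private linear scheme attains the $t$-th foresight corner point with fewer subfiles than the scheme of Theorem~\ref{thm:ach}.
\end{rem}

\section{Proof of Theorem~\ref{thm:conv}}
\label{sec:proof}

Fix the active set $\cc I=[\A]$ and a realization of $\tau_{[\K]}$, and consider only requests for distinct single files. Let $\cc U_k:=\ker\bb Z_k$, and define
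\begin{align*}
m&:=\frac1{\A\N\Ls}\sum_{k\in[\A]}\dim\cc Z_k\leq\frac\M\N,\\
m_0&:=\frac1{\A\N\Ls}\sum_{k\in[\A]}\sum_{n\in[\N]}\dim(\cc Z_k\cap\cc F_n^*)\leq m .
\end{align*}
Equality $m=m_0$ holds exactly when the caches of these users do not code across files. We prove the following sharper form of~\eqref{eq:lines}.

\begin{prop}
\label{prop:main}
If $\N\geq\A$, then for every $g\in[\A]$,
\begin{equation}
\R\geq\lambda_g(m)+\frac{\N-(\A-1)s_g}{\N-\A+1}\,(m-m_0).
\label{eq:prop}
\end{equation}
\end{prop}

Extending the field changes neither the dimensions above nor~\eqref{eq:dec}. We may therefore work over a field $\FF$ that contains distinct elements $z_1,\ldots,z_\A$.

\paragraph{Degrees of a Family of Subspaces}
Let $\cc V$ be a finite-dimensional space over $\FF$, with arbitrary subspaces $\cc V_1,\ldots,\cc V_\A$. Consider the $\FF[z]$-module
\[
\cc P:=\{\bb w\in\cc V[z]:\ \bb w(z_k)\in\cc V_k,\ \forall k\in[\A]\}.
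\]
A basis of $\cc P$ is {\it minimal} if the leading coefficients of its elements are linearly independent. We call the degrees of these elements the {\it degrees} of $(\cc V;\cc V_1,\ldots,\cc V_\A)$. For $\ell\geq0$, define $\cc G_{k,\ell}\subseteq\cc V_k$ and $\cc H_{k,\ell}\subseteq\cc V/\cc V_k$ by
\begin{align*}
\cc G_{k,\ell}:=\{&\bb w(z_k):\ \bb w\in\cc P,\ \deg\bb w\leq\ell\},\\
\cc H_{k,\ell}:=\{&\bb w(z_k)+\cc V_k:\ \bb w\in\cc V[z],\ \deg\bb w\leq\ell,\\
&\bb w(z_j)\in\cc V_j\ \forall j\neq k\}.
\end{align*}

\begin{lem}
\label{lem:deg}
The module $\cc P$ has a minimal basis. Every minimal basis has $\dim\cc V$ elements, and its degrees $\delta_i$ lie in $[0:\A]$ and satisfy, for all $\ell\geq0$,
\begin{align}
\textstyle\sum_i\delta_i&=\textstyle\sum_k\codim\cc V_k,\label{eq:La}\\
\textstyle\sum_k\dim\cc G_{k,\ell}&\geq\textstyle\sum_{i:\,\delta_i\leq\ell}(\A-\delta_i),\label{eq:Lb}\\
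\textstyle\sum_k\dim\cc H_{k,\ell}&\leq\textstyle\sum_{i:\,\delta_i\leq\ell+1}\delta_i.\label{eq:Lc}
\end{align}
\end{lem}

\begin{IEEEproof}
The module $\cc P$ contains $\prod_k(z-z_k)\cc V[z]$, so it is free of rank $\dim\cc V$. A basis with the smallest sum of degrees is minimal, since a relation among the leading coefficients would let us lower the largest degree involved in it.

Let $(\bb b_i)$ be a minimal basis. Its leading coefficients cannot cancel, so for scalar polynomials $h_i$,
\[
\textstyle\deg\sum_i h_i\bb b_i=\max_i(\deg h_i+\delta_i).
\]
Hence an element of $\cc P$ of degree at most $\ell$ involves only the $\bb b_i$ with $\delta_i\leq\ell$. Applying this to $\prod_k(z-z_k)\cc V$, which has full rank, gives $\delta_i\leq\A$ for all $i$. The determinant of the basis has degree $\sum_i\delta_i$, and this degree equals $\dim_\FF(\cc V[z]/\cc P)$. By interpolation, $\cc V[z]/\cc P\cong\bigoplus_k\cc V/\cc V_k$. This proves~\eqref{eq:La}.

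Let $\bb B_\ell(z)$ be the matrix whose columns are the $\bb b_i$ with $\delta_i\leq\ell$, and let $\eta_{k,\ell}:=\dim\ker\bb B_\ell(z_k)$. After a constant change of columns, $\eta_{k,\ell}$ columns vanish at $z_k$. Thus every maximal minor of $\bb B_\ell$ is divisible by $(z-z_k)^{\eta_{k,\ell}}$. Some maximal minor is nonzero, and its degree is at most the sum of the column degrees. Therefore
\begin{equation}
\textstyle\sum_k\eta_{k,\ell}\leq\sum_{i:\,\delta_i\leq\ell}\delta_i .
\label{eq:zeros}
\end{equation}
The space $\cc G_{k,\ell}$ contains the columns of $\bb B_\ell(z_k)$, so its dimension is at least $|\{i:\delta_i\leq\ell\}|-\eta_{k,\ell}$. Summing over $k$ and using~\eqref{eq:zeros} gives~\eqref{eq:Lb}.

Finally, take $\bb w$ as in the definition of $\cc H_{k,\ell}$. Then $(z-z_k)\bb w$ lies in $\cc P$ and has degree at most $\ell+1$. So
\[
(z-z_k)\bb w(z)=\bb B_{\ell+1}(z)\,\bb h(z)
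\]
for a unique polynomial vector $\bb h$, which depends linearly on $\bb w$. Setting $z=z_k$ shows that $\bb h(z_k)\in\ker\bb B_{\ell+1}(z_k)$. If $\bb h(z_k)=0$, we may divide by $z-z_k$ to get $\bb w\in\cc P$, and then $\bb w(z_k)\in\cc V_k$. Hence $\dim\cc H_{k,\ell}\leq\eta_{k,\ell+1}$, and~\eqref{eq:zeros} gives~\eqref{eq:Lc}.
\end{IEEEproof}

\paragraph{Cache Placement}
Let $\N':=\N-\A+1$. For $\cc J\in\Omega^{\A-1}_{[\N]}$, let $\cc F^{\cc J}$ be the space of libraries in which the files in $\cc J$ are zero. Apply Lemma~\ref{lem:deg} to $\cc F^{\cc J}$ and its subspaces $\cc U_k\cap\cc F^{\cc J}$. Denote the resulting $\N'\Ls$ degrees by $\delta^{\cc J}_i$, and the resulting spaces by $\cc G^{\cc J}_{k,\ell}$. With $\cc J$ uniformly distributed, define
\[
m_1:=\frac1{\A\N'\Ls}\,\EE\sum_i\delta_i^{\cc J}.
\]
The codimension of $\cc U_k\cap\cc F^{\cc J}$ in $\cc F^{\cc J}$ equals
\[
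\textstyle\dim\cc Z_k-\dim\big(\cc Z_k\cap\bigoplus_{n\in\cc J}\cc F_n^*\big).
\]
This number is at least $\sum_{n\notin\cc J}\dim(\cc Z_k\cap\cc F_n^*)$ and at most $\dim\cc Z_k-\sum_{n\in\cc J}\dim(\cc Z_k\cap\cc F_n^*)$. By~\eqref{eq:La}, we get $\N'm_0\leq\N'm_1\leq\N m-(\A-1)m_0$, that is,
\begin{equation}
0\leq m_1-m_0\leq\frac{\N}{\N'}(m-m_0).
\label{eq:mem}
\end{equation}

\paragraph{Delivery Phase}
Fix distinct demands $d_1,\ldots,d_\A$, and let $\bb X$ be their delivery matrix. Define
\[
\cc Y:=\bb X\cc F,\qquad \cc N_k:=\bb X(\cc U_k\cap\ker\pi_{d_k}).
\]
Here $\dim\cc Y\leq\R\Ls$, and $\cc N_k$ is the interference seen by user $k$. Let $\bb u\in\cc U_k$. If $\bb X\bb u=\bb X\bb u'$ for some $\bb u'\in\cc U_k\cap\ker\pi_{d_k}$, then~\eqref{eq:dec} applied to $\bb u-\bb u'$ gives $\pi_{d_k}\bb u=0$. So $\bb X\bb u\in\cc N_k$ if and only if $\pi_{d_k}\bb u=0$. For every subspace $\cc G\subseteq\cc U_k$, it follows that
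\begin{equation}
\dim\big((\bb X\cc G+\cc N_k)/\cc N_k\big)=\dim\pi_{d_k}\cc G .
\label{eq:signal}
\end{equation}

Apply Lemma~\ref{lem:deg} a second time, now to $(\cc Y;\cc N_1,\ldots,\cc N_\A)$. Denote the degrees by $\gamma_i$, and let
\[
\textstyle\Gamma_\ell:=\sum_{i:\,\gamma_i\leq\ell+1}\gamma_i .
\]
The two families are linked as follows. Let $\cc J_k:=\{d_j:j\neq k\}$. Take $\bb w\in\cc F^{\cc J_k}[z]$ of degree at most $\ell$, with $\bb w(z_j)\in\cc U_j$ for all $j$. For $j\neq k$, file $d_j$ is zero in $\bb w$, so $\bb X\bb w(z_j)\in\cc N_j$. The polynomial $\bb X\bb w$ also has degree at most $\ell$. Hence the image of $\bb X\cc G^{\cc J_k}_{k,\ell}$ in $\cc Y/\cc N_k$ lies in the space $\cc H_{k,\ell}$ of the second family. By~\eqref{eq:signal} and~\eqref{eq:Lc},
\begin{equation}
\Gamma_\ell\geq\sum_k\dim\pi_{d_k}\cc G^{\cc J_k}_{k,\ell},\qquad\forall\ell\geq0 .
\label{eq:link}
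\end{equation}
For $\ell\geq\A-1$ there is a better bound. All the $\gamma_i$ are then counted in $\Gamma_\ell$, so~\eqref{eq:La} and~\eqref{eq:signal} give
\begin{equation}
\Gamma_\ell=\sum_k\codim\cc N_k\geq\sum_k\dim\pi_{d_k}\cc U_k .
\label{eq:top}
\end{equation}
Let $\alpha_\ell:=\frac1{(\ell+1)(\ell+2)}$, so that $\sum_{\ell\geq j}\alpha_\ell=\frac1{j+1}$. In the sum $\sum_\ell\alpha_\ell\Gamma_\ell$, each nonzero $\gamma_i$ contributes exactly one. Thus
\begin{equation}
\R\Ls\geq\dim\cc Y\geq\sum_{\ell\geq0}\alpha_\ell\Gamma_\ell .
\label{eq:count}
\end{equation}

\paragraph{Averaging over the Demands}
Choose the distinct demands uniformly at random. Each $\cc J_k$ is uniform on $\Omega^{\A-1}_{[\N]}$, and given $\cc J_k$ the demand $d_k$ is uniform on the other $\N'$ files. Every subspace $\cc G\subseteq\cc F^{\cc J}$ satisfies $\sum_{n\notin\cc J}\dim\pi_n\cc G\geq\dim\cc G$. Hence~\eqref{eq:link} and~\eqref{eq:Lb} give
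\begin{align*}
\EE\,\Gamma_\ell&\geq\frac1{\N'}\,\EE\sum_k\dim\cc G^{\cc J}_{k,\ell}\\
&\geq\frac1{\N'}\,\EE\sum_{i:\,\delta^{\cc J}_i\leq\ell}(\A-\delta_i^{\cc J})=:E_\ell .
\end{align*}
For $\ell\geq\A-1$ we have $E_\ell=\A\Ls(1-m_1)$. Since $\dim\pi_n\cc U_k=\Ls-\dim(\cc Z_k\cap\cc F_n^*)$, the bound~\eqref{eq:top} gives for these $\ell$
\[
\EE\,\Gamma_\ell\geq\A\Ls(1-m_0)=E_\ell+\A\Ls(m_1-m_0).
\]
The indices $\ell\geq\A-1$ have total weight $1/\A$. Substituting in~\eqref{eq:count},
\begin{align}
\R&\geq\frac1{\N'\Ls}\,\EE\sum_i\frac{\A-\delta_i^{\cc J}}{\delta_i^{\cc J}+1}+m_1-m_0\label{eq:profile}\\
&\geq\rho(m_1)+m_1-m_0 .\label{eq:jensen}
\end{align}
The last step is Jensen's inequality. It applies because each $\delta_i^{\cc J}$ is an {\it integer} in $[0:\A]$, so that the $i$-th summand equals $\rho(\delta_i^{\cc J}/\A)$.

\paragraph{End of the Proof}
From~\eqref{eq:jensen}, $\rho\geq\lambda_g$, $s_g\geq1$, and~\eqref{eq:mem},
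\begin{align*}
\R&\geq\lambda_g(m_0)-(s_g-1)(m_1-m_0)\\
&\geq\lambda_g(m)+\Big(s_g-(s_g-1)\frac{\N}{\N'}\Big)(m-m_0).
\end{align*}
This is~\eqref{eq:prop}, so Proposition~\ref{prop:main} is proved.

Since $(\A-1)s_g=\frac{\A^3-\A}{g(g+1)}$ and $m\leq\M/\N$, the proposition gives~\eqref{eq:lines}. If the placement does not code across files, then $m=m_0$, and the proposition gives $\R\geq\lambda_g(\M/\N)$ for every $g$. Finally, \eqref{eq:mem} implies $m_0\leq m_1\leq\M/\N'$, so~\eqref{eq:jensen} gives~\eqref{eq:allN}.\hfill$\blacksquare$

\section{Example for $(\A,\N)=(6,36)$}
\label{sec:ex}
Six is the smallest number of users for which the range~\eqref{eq:open} is nonempty. We take $\M=9$, halfway between the corner points $t=1$ and $t=2$, and any $\K\geq6$.

\subsection{The Degrees}
Under uncoded placement, suppose that a subfile is cached by the users in $\cc T$. It contributes the basis element $\prod_{k\in\cc T}(z-z_k)$, so its degree is the number of users that store it.

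Now let $\Ls=4$, and let each user store one symbol of a $[\K,4]$ Maximum Distance Separable code applied to each file. No coded symbol is stored twice. Nevertheless, by~\eqref{eq:La}, each file has four integer degrees with sum $6$. The most favorable list is $(1,1,2,2)$, for which~\eqref{eq:profile} reads
\[
\R\geq\frac14\Big(2\cdot\frac52+2\cdot\frac43\Big)=\frac{23}{12}.
\]
This is the load of memory sharing between $t=1$ and $t=2$. If the degrees could all take the value $3/2$, the bound would be only $9/5$.

\subsection{Overall Performance}
Since $\N\geq\binom73=35$, coding across files does not help either, and $\R^\star_{\rm lin}(9)=23/12\approx1.92$. The converse bounds in~\cite[Theorems~2 and~4]{factor2}, which hold for all schemes, give $13/8=1.625$ at this point. With privacy, Theorem~\ref{thm:priv} gives $23/12\leq\R^\star_{\rm p,lin}(9)\leq31/15$. By Theorem~\ref{thm:sub}, every linear scheme that attains the corner point $(12,4/3)$ has subpacketization divisible by $15$.

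\section{Conclusion}
\label{sec:conc}
For $\N\geq\max\{\binom{\A+1}2,\binom{\A+1}3\}$, the MAN tradeoff of the active users is exactly optimal among linear schemes, whatever the number of offline users. Demand privacy then costs at most one file of memory, and the foresight tradeoff is optimal among private linear SLFR schemes with $13\A^3\Ls^2\leq\N$. We do not know whether nonlinear schemes can do better in the range~\eqref{eq:open}, or whether~\eqref{eq:large} can be relaxed to $\N\geq\binom{\A+1}2$. The exact private tradeoff for unrestricted subpacketization also remains open.

\appendices

\section{Proof of Theorem~\ref{thm:ach}}
\label{app:ach}

\paragraph{File Partition}
Let $\Ls=\binom\A t$, and identify the space $\cc C=\FF_\q^{\Ls}$ of subfile coefficients with the exterior power $\bigwedge^t\FF_\q^{\A}$. For $\bb a\in\FF_\q^\N$ and $\bb c\in\cc C$, write $\mathrm T(\bb a,\bb c):=\sum_na_n\bb c^T\bb f_n$.

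Since $\q\geq\K-1$, an extended Reed--Solomon code provides vectors $\bb v_1,\ldots,\bb v_\K\in\FF_\q^\A$, any $\A$ of which form a basis. For $\cc T\in\Omega^t_{[\K]}$, let $\bb v_{\cc T}$ be the wedge product of the $\bb v_j$, $j\in\cc T$, in increasing order. For every active set $\cc I$, the vectors $\bb v_{\cc T}$ with $\cc T\in\Omega^t_{\cc I}$ form a basis of $\cc C$.

\paragraph{Cache Placement}
Let $\cc C_k:=\bb v_k\wedge\bigwedge^{t-1}\FF_\q^\A$, with $\cc C_k=0$ when $t=0$. This space has dimension $\Ls t/\A$, and it contains $\bb v_{\cc T}$ whenever $k\in\cc T$. User $k$ stores $\mathrm T(\bb e_n,\bb c)$ for all $n$ and all $\bb c$ in a basis of $\cc C_k$. This takes memory $\N t/\A$.

For privacy, let $\tau_k=\bb p_k$ be uniform on $\FF_\q^\N$. User $k$ also stores $\mathrm T(\bb p_k,\bb c)$ for $\bb c$ in a basis of a complement of $\cc C_k$, which adds $1-t/\A$ to the memory. Without privacy, set $\bb p_k=0$. In both cases user $k$ can compute $\mathrm T(\bb a,\bb c)$ whenever $\bb c\in\cc C_k$ or $\bb a=\bb p_k$.

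\paragraph{Delivery Phase}
The header consists of $\cc I$ and the vectors $\bb q_j:=\bb d_j+\bb p_j$, $j\in\cc I$. The server sends
\[
X_{\cc S}=\sum_{j\in\cc S}\mathrm T(\bb q_j,\bb v_{\cc S\setminus\{j\}}),\qquad\cc S\in\Omega^{t+1}_{\cc I},
\]
at load $\binom\A{t+1}/\binom\A t=\frac{\A-t}{t+1}$. A user $k\in\cc S$ cancels the terms with $j\neq k$, subtracts its key, and obtains $\mathrm T(\bb d_k,\bb v_{\cc S\setminus\{k\}})$. Together with its cache, it now has $\mathrm T(\bb d_k,\bb v_{\cc T})$ for all $\cc T\in\Omega^t_{\cc I}$, which determines its demanded function.

\paragraph{Proof of Privacy}
Given the files, $(X,\bb d_{\cc B},Z_{\cc B})$ is a function of $(\bb q_{\cc I\setminus\cc B},\bb d_{\cc B},\bb p_{\cc B})$. The keys are independent and uniform, so this triple is independent of $\bb d_{\cc I\setminus\cc B}$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:priv}, Part 2}
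\label{app:priv}

Let $\cc D=\FF_\q^\N$ and $\cc C=\FF_\q^\Ls$. Identify the linear forms on the library with $\cc D\otimes\cc C$, where $\bb d\otimes\bb c$ is the form $\sum_nd_n\bb c^T\bb f_n$. Each element of $\cc D\otimes\cc C$ is an $\N\times\Ls$ matrix, and so has rank at most $\Ls$. Consequently:
\begin{itemize}
\item[(S)] Every $r$-dimensional subspace of $\cc D\otimes\cc C$ lies in $\cc D'\otimes\cc C$ for some $\cc D'\subseteq\cc D$ with $\dim\cc D'\leq r\Ls$.
\end{itemize}

For a subspace $\cc Z\subseteq\cc D\otimes\cc C$ and a nonzero $\bb d\in\cc D$, let $\cc C(\bb d):=\{\bb c:\bb d\otimes\bb c\in\cc Z\}$. With $\bb d$ uniform over the nonzero vectors, define
\[
\bar c:=\EE\dim\cc C(\bb d),\qquad\sigma(\cc Z):=\dim\cc Z-\N\bar c\geq0 .
\]

\begin{lem}
\label{lem:stab}
If $\N\geq2$ and $\sigma:=\sigma(\cc Z)<\N/8$, then there is a subspace $\cc C^\circ\subseteq\cc C$ with $\cc D\otimes\cc C^\circ\subseteq\cc Z$ and $\dim\cc Z\leq\N\dim\cc C^\circ+5\sigma$.
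\end{lem}

\begin{IEEEproof}
Let $(\bb a_1,\ldots,\bb a_\N)$ be a uniformly random basis of $\cc D$, and let
\[
y_i:=\EE\dim\big(\cc Z\cap(\langle\bb a_1,\ldots,\bb a_i\rangle\otimes\cc C)\big).
\]
The function $\cc D'\mapsto\dim(\cc Z\cap(\cc D'\otimes\cc C))$ is supermodular, so $y_i$ is convex in $i$. Since $y_0=0$, we get $y_2\leq2y_\N/\N=2\bar c+2\sigma/\N$.

The space $\cc Z$ contains $\bb a\otimes\cc C(\bb a)$ for $\bb a=\bb a_1$, $\bb a_2$, and $\bb a_1+\bb a_2$. The first two of these spaces are independent. Their sum meets the third inside $(\bb a_1+\bb a_2)\otimes(\cc C(\bb a_1)\cap\cc C(\bb a_2))$. Hence
\[
y_2\geq3\bar c-\EE\dim\big(\cc C(\bb a_1)\cap\cc C(\bb a_2)\big).
\]
Let $\Delta(\cc V,\cc V'):=\dim\cc V+\dim\cc V'-2\dim(\cc V\cap\cc V')$. The two bounds on $y_2$ give $\EE\,\Delta(\cc C(\bb a_1),\cc C(\bb a_2))\leq4\sigma/\N$. Fix a value of $\bb a_1$ for which the conditional expectation obeys the same bound, and set $\cc C^\circ:=\cc C(\bb a_1)$. Nonzero multiples of $\bb a_1$ give the same space $\cc C^\circ$. So, for $\bb d$ uniform over all nonzero vectors,
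\[
\EE\,\Delta(\cc C^\circ,\cc C(\bb d))\leq4\sigma/\N<1/2 .
\]
Thus $\cc C(\bb d)=\cc C^\circ$ for more than half of the nonzero vectors. These vectors span $\cc D$, and therefore $\cc D\otimes\cc C^\circ\subseteq\cc Z$. The last display also gives $\bar c\leq\dim\cc C^\circ+4\sigma/\N$. Hence $\dim\cc Z=\N\bar c+\sigma\leq\N\dim\cc C^\circ+5\sigma$.
\end{IEEEproof}

Let $\nu:=(\M-1)/(\N-1)$ and $\cc I=[\A]$. If $\R>\rho(\nu)$ there is nothing to prove. So assume $\R\leq\rho(\nu)$, and in particular $\R\leq\A$.

\paragraph{Privacy Forces a Key}
By (S), the row space of $\bb X$ lies in $\cc D_{\bb X}\otimes\cc C$, where $\cc D_{\bb X}$ is determined by $\bb X$ and has dimension at most $\A\Ls^2$. By privacy, each uniform demand $\bb d_k$ is independent of $\bb X$. Hence
\[
\Pr[\exists k:\ \bb d_k\in\cc D_{\bb X}]\leq\A\,\q^{\A\Ls^2-\N}<1 .
\]
Choose a realization of the local randomness and of the demands in which $\bb d_k\notin\cc D_{\bb X}$ for all $k$. From now on, keep this realization of the local randomness fixed.

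Decoding requires $\bb d_k\otimes\cc C\subseteq\cc Z_k+\cc D_{\bb X}\otimes\cc C$. Let $x_k$ be a linear functional on $\cc D$ that vanishes on $\cc D_{\bb X}$ and has $x_k(\bb d_k)=1$. Then
\begin{equation}
(x_k\otimes\mathrm{id})\,\cc Z_k=\cc C .
\label{eq:key}
\end{equation}

\paragraph{The Caches Barely Code Across Files}
Under SLFR, the functions indexed by any basis of $\cc D$ can serve as the $\N$ files, and Proposition~\ref{prop:main} applies to them. The value of $m$ does not depend on the basis. For a uniformly random basis,
\[
\EE[m-m_0]=\frac{\Sigma}{\A\N\Ls},\qquad\Sigma:=\sum_k\sigma(\cc Z_k).
\]
Choose $g$ with $\lambda_g(\nu)=\rho(\nu)$. Since $\N\geq\A^3-\A\geq2(\A-1)s_g$, the coefficient of $m-m_0$ in~\eqref{eq:prop} is at least $1/2$. Also, $m\leq\M/\N\leq\nu+1/\N$. Therefore
\[
\rho(\nu)\geq\R\geq\rho(\nu)-\frac{s_g}{\N}+\frac{\Sigma}{2\A\N\Ls}.
\]
It follows that $\Sigma\leq2\A\Ls s_1\leq\frac32\A^3\Ls<\N/8$. Lemma~\ref{lem:stab} now provides a subspace $\cc C_k^\circ$ for each user.

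By~\eqref{eq:key}, the map $x_k\otimes\mathrm{id}$ has rank $\Ls$ on $\cc Z_k$. Its kernel there contains $(\ker x_k)\otimes\cc C_k^\circ$. Hence
\[
\M\Ls\geq\dim\cc Z_k\geq\Ls+(\N-1)\dim\cc C_k^\circ,
\]
that is, $\dim\cc C_k^\circ\leq\nu\Ls$.

\paragraph{Removing the Keys}
Choose a complement of $\cc D\otimes\cc C_k^\circ$ in each $\cc Z_k$. These complements have total dimension at most $5\Sigma$. By (S), they all lie in $\cc D'\otimes\cc C$ for some $\cc D'$ with
\[
\dim\cc D'\leq5\Sigma\Ls\leq\tfrac{15}{2}\A^3\Ls^2\leq\N-\A-1 .
\]
Take a basis of $\cc D$ whose last $\N-\A-1$ vectors span a space containing $\cc D'$, and set the corresponding files to zero.

What remains is a linear scheme for $\A$ users and $\A+1$ files, with subpacketization $\Ls$ and load at most $\R$. In this scheme, user $k$ stores exactly the forms in $\cc C_k^\circ$ applied to each file. So the placement does not code across files, and each cache holds at most a fraction $\nu$ of the library. Theorem~\ref{thm:conv} gives $\R\geq\rho(\nu)$.\hfill$\blacksquare$

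\section{Proof of Theorem~\ref{thm:sub}}
\label{app:sub}

In Case~1 we have $\N>\A+1$, and for $g=t$ the coefficient of $m-m_0$ in~\eqref{eq:prop} is positive. Since $\R=\lambda_t(t/\A)$ and $m\leq t/\A$, it follows that $m=m_0$. In Case~2 we pass to the scheme with $\A+1$ files constructed in Appendix~\ref{app:priv}.

In both cases we obtain a linear scheme for $\A$ users whose placement does not code across files, with $\N\geq\max\{\A,3\}$, $m\leq t/\A$, and $\R\leq\frac{\A-t}{t+1}$. We show that $\binom\A t$ divides $\Ls$ for any such scheme, using the notation of Section~\ref{sec:proof}.

\paragraph{All Degrees Are Equal}
Write $\cc U_k=\bigoplus_n\cc U_{k,n}$ with $\cc U_{k,n}\subseteq\cc F_n$. Minimal bases can be chosen file by file, and $m_1=m_0=m$. The inequalities~\eqref{eq:profile}, \eqref{eq:jensen}, and $\rho(m)\geq\rho(t/\A)$ must all be tight. So $m=t/\A$, and since this is a corner of $\rho$, every degree of every file equals $t$.

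After a constant change of columns, the minimal basis of file $n$ is a square matrix $\bb G_n(z)=z^t\bb I+\cdots$, which we call {\it monic} of degree $t$. By interpolation, $\im\bb G_n(z_k)=\cc U_{k,n}$.

For any distinct demands, \eqref{eq:link} with $\ell=t$ gives
\[
\sum_k\dim\cc U_{k,d_k}\leq\Gamma_t\leq(t+1)\dim\cc Y\leq(\A-t)\Ls .
\]
The average of the left side over the demands is $(\A-t)\Ls$. So equality holds throughout, for every choice of distinct demands. In particular, every $\gamma_i$ equals $t+1$. The minimal basis for $\cc Y$ is therefore a monic matrix $\bb H(z)$ of degree $t+1$, with $\im\bb H(z_k)=\cc N_k$.

Let $\phi_k$ be the restriction of $\bb X$ to $\cc F_{d_k}$. By~\eqref{eq:La}, $\sum_k\codim\cc N_k=\Gamma_t=\sum_k\dim\cc U_{k,d_k}$. Together with~\eqref{eq:signal}, this shows that $\phi_k$ is injective on $\cc U_{k,d_k}$ and that
\begin{equation}
\cc Y=\cc N_k\oplus\phi_k\cc U_{k,d_k}.
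\label{eq:split}
\end{equation}

\paragraph{An Intertwining Relation}
The columns of $(z-z_k)\phi_k\bb G_{d_k}(z)$ have degree at most $t+1$, and their values at $z_j$ lie in $\cc N_j$ for all $j$. They are thus constant combinations of the columns of $\bb H$. Comparing the coefficients of $z^{t+1}$ gives
\begin{equation}
\bb H(z)\,\phi_k=(z-z_k)\,\phi_k\,\bb G_{d_k}(z).
\label{eq:inter}
\end{equation}
Call a subspace {\it invariant} under a polynomial matrix if it is invariant under all of its coefficients. By~\eqref{eq:inter}, $\cc Y_k:=\im\phi_k$ is invariant under $\bb H$, and $\ker\phi_k$ is invariant under $\bb G_{d_k}$.

Also, $\bb H(z_k)$ vanishes on $\cc Y_k$, and its kernel has dimension $\codim\cc N_k$. By~\eqref{eq:split},
\[
\cc Y_k=\ker\bb H(z_k)=\phi_k\cc U_{k,d_k},
\]
and $\bb H(z_k)$ is invertible on $\cc Y/\cc Y_k$.

\paragraph{The Eigenvalues}
For $\cc S\subseteq[\A]$, let $p_{\cc S}(z):=\prod_{j\in\cc S}(z-z_j)$. Take a maximal chain of $\bb H$-invariant subspaces of $\cc Y$. In each factor of the chain, $\cc Y_k$ induces an invariant subspace, which by maximality is the whole factor or zero. In the first case $\bb H(z_k)$ vanishes on the factor. In the second case it is invertible there.

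Let $\cc S$ be the set of indices $k$ of the first kind for a given factor. Since $\bb H$ is monic of degree $t+1$, we have $|\cc S|\leq t+1$. On the other hand, the sum of $|\cc S|$ over the factors, weighted by their dimensions, is $\sum_k\dim\cc Y_k=(t+1)\dim\cc Y$. Hence $|\cc S|=t+1$ for every factor, and $\bb H(z)$ acts on the factor as the scalar $p_{\cc S}(z)$.

Thus every eigenvalue of $\bb H$, viewed as a matrix over $\FF(z)$, is of the form $p_{\cc S}$ with $\cc S\in\Omega^{t+1}_{[\A]}$. Let $c_{\cc S}$ be its algebraic multiplicity. The eigenvalues on $\cc Y_k$ are exactly those with $k\in\cc S$.

For $\cc T\in\Omega^t_{[\A]}$, let $a_{n,\cc T}$ be the algebraic multiplicity of $p_{\cc T}$ as an eigenvalue of $\bb G_n$. This number does not depend on the demands. Let $k\in\cc S$. By~\eqref{eq:inter}, $p_{\cc S\setminus\{k\}}$ has multiplicity $c_{\cc S}$ for $\bb G_{d_k}$ acting on $\cc F_{d_k}/\ker\phi_k$. It is not an eigenvalue on $\ker\phi_k$. Indeed, $\bb G_{d_k}(z_k)$ maps that space into $\ker\phi_k\cap\cc U_{k,d_k}=0$, whereas $p_{\cc S\setminus\{k\}}(z_k)\neq0$. Therefore
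\begin{equation}
a_{d_k,\cc S\setminus\{k\}}=c_{\cc S},\qquad\forall\cc S\in\Omega^{t+1}_{[\A]},\ k\in\cc S .
\label{eq:mult}
\end{equation}

\paragraph{Counting}
Letting the demands vary in~\eqref{eq:mult} gives $a_{n,\cc T}=a_{n',\cc T'}$ whenever $n\neq n'$ and $|\cc T\cup\cc T'|=t+1$. As $\N\geq3$, any two files can be compared through a third, so $a_{n,\cc T}$ does not depend on $n$. Any two $t$-subsets are joined by a sequence of single exchanges, so it does not depend on $\cc T$ either. Call the common integer value $a$.

By~\eqref{eq:mult}, $\dim\cc Y=a\binom\A{t+1}$. Since $(t+1)\dim\cc Y=(\A-t)\Ls$, we conclude that $\Ls=a\binom\A t$.\hfill$\blacksquare$

\end{document}
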